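# The Price of Approximate Clustering in Spectral Permutation Synchronization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral method of Nguyen and Zhang recovers $n$ permutations of $d$ objects by rounding a leading eigenspace against an anchor found by $d$-means clustering. We determine how its error depends on $d$ and on the approximation ratio $1+\epsilon$ of the clustering step. Let $\sigma$ be the Gaussian noise level and $p$ the observation probability, equal to $1$ or bounded away from $1$. Suppose that $np\ge\log^2(nd)$, $\lambda=np/\sigma^2\to\infty$, $d/\lambda\to\theta<1$ and $\epsilon d(\sigma^2d+1-p)/(np)\to\kappa$. In the partial recovery regime $\lambda\le2\log n$, the expected loss under the worst $(1+\epsilon)$-approximate clustering is $\exp(-((1-\theta-\kappa)_++o(1))\lambda/2)$. For exact clustering, this replaces the known condition $d^3=o(\lambda)$ for the exponent $\lambda/2$ by the sharp condition $d=o(\lambda)$. With no upper bound on $\lambda$, worst-case consistency breaks down at $\kappa=1-\theta$. When $\lambda\gg\log n$, worst-case exact recovery breaks down at $\kappa=(1-\theta)^2$. In particular, the guarantee that Nguyen and Zhang state for approximate clustering is false as written.

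## 1 Introduction

Permutation synchronization asks for $n$ unknown permutations, given noisy measurements of some of their pairwise differences. It is a basic model for matching features across many images [1]. The leading eigenspace of the data determines the permutations only up to a rotation, and an *anchor* is needed to undo that rotation.

Nguyen and Zhang [2] compute the anchor by clustering the rows of the eigenspace. They prove that the resulting estimator attains the minimax error exponent when $d$ is small. Since exact clustering is impractical for large $d$, they also allow a $(1+\epsilon)$-approximate clustering and state the same guarantee for it. This paper shows how far $d$ and $\epsilon$ can be pushed, by proving matching upper and lower bounds.

**Problem Formulation.** Let $\Pi_d$ be the set of $d\times d$ permutation matrices, with $d\ge2$, and let $Z_1^*,\dots,Z_n^*\in\Pi_d$. We observe the symmetric matrix $X\in\mathbb R^{nd\times nd}$ with zero diagonal blocks and
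$$X_{jl}=A_{jl}\,(Z_j^*Z_l^{*\top}+\sigma W_{jl}),\qquad j<l.$$
The $A_{jl}$ are Bernoulli$(p)$, the entries of the $W_{jl}$ are standard normal, and all are independent. The loss is
$$\ell(Z,Z^*)=\min_{P\in\Pi_d}\frac1n\sum_{j=1}^n\mathbb I\{Z_j\ne Z_j^*P^\top\}.$$

**The Spectral Method.** Let $U\in\mathbb R^{nd\times d}$ contain the top $d$ eigenvectors of $X$, with blocks $U_1,\dots,U_n$. Put $x_j=\sqrt n\,U_j$, and let $x_{ja}$ be its $a$th row. For $M\in\mathbb R^{d\times d}$ with rows $m_1,\dots,m_d$ and labels $z:[n]\times[d]\to[d]$, the $d$-means cost is
$$\Phi(M,z)=\frac1n\sum_{j,a}\|x_{ja}-m_{z(j,a)}\|^2 .$$
Call $M$ *admissible* if $\min_z\Phi(M,z)\le(1+\epsilon)\min\Phi$. The method takes an admissible anchor and returns
$$\hat Z_j(M)=\operatorname*{argmax}_{P\in\Pi_d}\langle P,x_jM^\top\rangle,$$
with ties broken by any rule. This is Algorithm 1 of [2] when $\epsilon=0$, and Algorithm 2 otherwise. A guarantee that uses only the approximation ratio is a bound on
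$$\ell_\epsilon=\max_{M\text{ admissible}}\ell(\hat Z(M),Z^*).$$

**The Exact Exponent.** All parameters may depend on $n$. Throughout the paper we assume that, as $n\to\infty$,
$$\lambda:=\frac{np}{\sigma^2}\to\infty,\quad np\ge\log^2(nd),\quad\frac d\lambda\to\theta\in[0,1),\quad\frac{\epsilon d(\sigma^2d+1-p)}{np}\to\kappa\in[0,\infty].\tag{A}$$
Unless $\epsilon\equiv0$, assumption (A) also requires that $p\equiv1$ or $\limsup p<1$.

**Theorem 1.** *Assume (A) and $\lambda\le2\log n$. Then*
$$\mathbb E\,\ell_\epsilon=\exp\Big(-\big((1-\theta-\kappa)_++o(1)\big)\frac{np}{2\sigma^2}\Big).$$

For $p=1$ the exponent is $(\lambda-d-\epsilon d^2)_+/2+o(\lambda)$. Passing to the eigenspace costs $d$ units of signal-to-noise ratio, and approximate clustering costs another $\epsilon d^2$. Theorem 2 removes the restriction on $\lambda$ at the price of additive terms. Theorem 3 gives the thresholds for consistency and exact recovery.

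**Related Literature.** The closest work is [2]. Its Theorem 3 gives the exponent $\lambda/2$ for $\epsilon=0$ when $\lambda\gg d^3$, $np\gg d^2\log n$ and $np\gtrsim\log^3n$. The minimax lower bound is due to Gao and Zhang [3], who attain it with an iterative method when $p=1$ and $\lambda\gg d\log d$. Ling [4] and Huroyan and Lerman [5] analyze single-block anchors under uniform corruption.

In spectral clustering, sufficient conditions on the approximation ratio appear in [6, 7, 8]. Comparing the optimal cost with the cost of giving up one center goes back at least to [9], and our merged anchor uses this idea. Zhang [10] obtains matching upper and lower exponents for spectral clustering in block models. We know of no earlier exact exponent as a function of the approximation ratio.

The squared overlap $1-\theta$ is familiar from finite-rank spiked matrices [11] and from spectral synchronization [12]. Entrywise fluctuations in such models are studied in [13]. We need exponentially small probabilities, growing rank, and uniformity over anchors. For this we combine a Schur complement with the leave-one-out method of [14, 2].

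**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{\max}$ for the largest absolute entry. In a matrix identity, $o(a)$ denotes a matrix of operator norm at most $\eta_na$, with $\eta_n\to0$ deterministic. For $R\in\Pi_d$, let $h_R$ be the number of points that $R$ moves. Then
$$|\langle I-R,N\rangle|\le2h_R\|N\|_{\max}\le2h_R\|N\|.\tag{1}$$
An event holds *with high probability* (w.h.p.) if it fails with probability $O(n^{-D})$. It is *likely* if it fails with probability $O(e^{-\lambda}+n^{-D})$. Here $D$ is an arbitrary fixed number. Constants may depend on $D$, $\theta$ and $\kappa$. We put $\alpha=\sqrt{1-\theta}$.

## 2 Three Unfavorable Anchors

Conjugating $X$ by $\operatorname{diag}(Z_j^*)$ reduces the problem to $Z_j^*=I$, which we assume from now on. Let $U^*$ have blocks $I/\sqrt n$, and let $H=U^\top U^*$. The method is invariant under right rotations of $U$, so we take $H$ to be symmetric and positive semidefinite. Then $H=n^{-1}\sum_jx_j$, and its rows $\mu_1,\dots,\mu_d$ are the centroids of the true clusters. Put
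$$\xi_j=x_j-H,\qquad\Phi_0=\frac1n\sum_j\|\xi_j\|_F^2 .$$
With the true labels $z^*(j,a)=a$, we have the identity
$$\Phi(H+E,z^*)=\Phi_0+\|E\|_F^2.\tag{2}$$

Let $u=(e_1-e_2)/\sqrt2$ and $u'=(e_1+e_2)/\sqrt2$. The transposition of $1$ and $2$ is $R_0=I-2uu^\top$. Our lower bounds use the following three anchors, each of which changes only two rows of $H$.

* **Tilted.** $M=H+\alpha u(v\cos\varphi-u)^\top$, where $v=u\cos\varphi+u'\sin\varphi$. Here $\|M-H\|_F^2=\alpha^2\sin^2\varphi$.
* **Targeted.** $M=H-\sqrt{\kappa'}\,uy^\top/\|y\|$, where $y=x_1^\top u$. Here $\|M-H\|_F^2=\kappa'$.
* **Merged.** $M=(I-uu^\top)H+tuv^\top$, where $v$ is a unit vector and $t>0$ is small.

### 2.1 Intuition

This subsection is heuristic. Each block behaves like $\alpha I+g$, where $g$ has independent $\mathcal N(0,1/\lambda)$ entries. All $d$ clusters contribute to $\Phi_0$, but the slack $\epsilon\Phi_0\approx\kappa$ can be spent on just two centers.

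Tilting reduces the margin between $I$ and $R_0$ from $\alpha$ to $\alpha\cos\varphi=\sqrt{\alpha^2-\kappa}$, which gives the exponent. Targeting exploits the fact that $\|y\|\approx1$ exceeds $\alpha$ when $\theta>0$. It spoils one block as soon as $\kappa>\alpha^4$. Merging becomes affordable at $\kappa=\alpha^2$, and then the noise decides between $I$ and $R_0$.

Most of the work lies in showing that no admissible anchor is worse than these.

## 3 Theoretical Guarantees and Lower Bounds

### 3.1 Accuracy of the Anchor

Below the merging threshold, the admissible anchors form asymptotically a Frobenius ball, up to the order of their rows.

**Proposition 1.** *Assume (A).*

*(a) If $\kappa<\alpha^2$ and $\delta>0$ is fixed, it is likely that every admissible $M$ satisfies $\|M-H\|_F^2\le\kappa+\delta$ after a permutation of its rows.*

*(b) If $0<\kappa'<\kappa$ is fixed, it is likely that every $M$ with $\|M-H\|_F^2\le\kappa'$ is admissible.*

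### 3.2 The Error Exponent

**Theorem 2.** *Assume (A) and $\kappa<1-\theta$. For all fixed $\delta,D>0$ there is a constant $C$ such that, for large $n$,*
$$e^{-(1-\theta-\kappa+\delta)\lambda/2}-n^{-D}\ \le\ \mathbb E\,\ell_\epsilon\ \le\ e^{-(1-\theta-\kappa-\delta)\lambda/2}+n^{-D}+\frac Cn\,\mathbb I\{\theta\kappa>0\}.$$
*If $\kappa=0$, the lower bound holds for the expected loss of every choice of admissible anchor.*

Algorithm 1 of [2] therefore satisfies the bound $e^{-(1-o(1))\lambda/2}+n^{-8}$ whenever $d=o(\lambda)$ and $np\ge\log^2(nd)$. It violates this bound when $\theta\in(0,1)$ and $\lambda\le2\log n$.

### 3.3 Recovery Thresholds

**Theorem 3.** *Assume (A). The following statements hold with probability tending to one.*

*(a) If $\kappa<(1-\theta)^2$ and $\lambda/\log n\to\infty$, then $\ell_\epsilon=0$.*

*(b) If $(1-\theta)^2<\kappa<1-\theta$, then $\ell_\epsilon\ge1/n$. If also $\lambda/\log n\to\infty$, then $\ell_\epsilon\le C/n$ for a constant $C$.*

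*(c) If $\kappa>1-\theta$, then $\ell_\epsilon\ge\frac12-o(1)$.*

Together with Theorem 2, part (c) places the consistency threshold at $\kappa=1-\theta$. Part (b) describes a whole phase in which a bounded but nonzero number of permutations is lost. It also shows that the term $C/n$ cannot be dropped from Theorem 2.

### 3.4 The Guarantee for Approximate Clustering

Theorem 4 of [2] assumes that each of
$$\frac{np}{d^2\log n},\qquad\frac{np}{\sigma^2d^3},\qquad\frac{np}{\log^3n},\qquad\frac{np}{\sigma^2d(1+\epsilon)}\tag{3}$$
exceeds a constant. When the first two diverge, it asserts an expected loss of at most $e^{-(1-o(1))\lambda/2}+n^{-8}$.

**Corollary 1.** *Let $p=\sigma=1$, $d=\lfloor n^{1/4}\rfloor$ and $\epsilon=2\sqrt n$. All four ratios in (3) diverge, yet $\ell_\epsilon\ge\frac12-o(1)$ with probability tending to one.*

This is Theorem 3(c) with $\theta=0$ and $\kappa=2$. Lemma 3 of [2] requires $np\gtrsim(1+\epsilon)(\sqrt d+\sigma d)^2$, a condition that Theorem 4 there omits. Restoring it is not enough. Take $d=2$, $p=1$, $\lambda=\log n$ and $\epsilon=c\lambda$, with $c>0$ small. Then all these conditions hold, but Theorem 1 gives the exponent $(1-4c)\lambda/2$. Theorem 2 shows that the asserted bound is valid under (A) when $\theta=\kappa=0$.

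A bad anchor can be selected without knowing $Z^*$. Choose the admissible anchor whose output is farthest from the output of exact clustering. By the triangle inequality, its loss is at least $\ell_\epsilon-2\ell_0$.

Below the breakdown threshold, one extra step removes the dependence on $\kappa$.

**Proposition 2.** *Assume (A) and $\kappa<1-\theta$. Let $M^+=n^{-1}\sum_j\hat Z_j(M)^\top x_j$. For fixed $\delta,D>0$ and large $n$,*
$$\mathbb E\max_{M\text{ admissible}}\ell(\hat Z(M^+),Z^*)\le e^{-(1-\theta-\delta)\lambda/2}+n^{-D}.$$

Our results have three limitations. We do not treat $\theta\ge1$. For $\kappa>0$, the lower bounds concern the approximation guarantee rather than a particular heuristic such as Lloyd's algorithm. Finally, Theorem 2 does not determine the order of the risk once its additive terms dominate.

## 4 Proofs

### 4.1 Preliminaries and Useful Inequalities

The five lemmas in this section are proved in Section 4.5. Put $Y=X/(np)$, $L=\log(nd)$ and $\zeta=1+\theta$. Since $\zeta>2\sqrt\theta$, we can fix a bounded Lipschitz function $f$ with $f(t)=1/(\zeta-t)$ near $[-2\sqrt\theta,2\sqrt\theta]$ and $f=0$ near $\zeta$.

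**Lemma 1.** *The following hold w.h.p.*

*(a) All degrees of $A$ are $(1+o(1))np$. The top $d$ eigenvalues of $Y$ are $\zeta+o(1)$, and the others are at most $2\sqrt\theta+o(1)$ in absolute value. Also $\|Y-U^*U^{*\top}\|\le2\sqrt\theta+o(1)$.*

*(b) $H=\alpha I+o(1)$.*

*(c) For any deterministic $J\subset[n]$ with $|J|\ge np/2$, we have $\sum_{l\in J}\operatorname{tr}f(Y)_{ll}=(1+o(1))d|J|$.*

*The same statements hold after a fixed number of block rows and columns is deleted from $Y$.*

Let $g$ denote a $d\times d$ matrix with independent $\mathcal N(0,1/\lambda)$ entries. For large $n$ we have $d\le\lambda$, and hence
$$\mathbb P(\|g\|\ge2+t)\le e^{-\lambda t^2/2}.\tag{4}$$

**Lemma 2.** *Fix $k$. For each $S\subset[n]$ with $|S|\le k$ there are independent copies $(g_j^S)_{j\in S}$ of $g$ with the following property. On an event $\mathcal E$ that holds w.h.p., for all such $S$,*
$$\max_{j\in S}\|\xi_j-g_j^S\|\le\eta_n\Big(1+\max_{j\in S}\|g_j^S\|\Big),\qquad\eta_n\to0.$$

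Let $c>0$ be fixed. Call a deterministic Borel set $\mathcal B\subset\mathbb R^{d\times d}$ *$c$-rare* if, for some fixed radius and all large $n$, the operator-norm neighborhood of $\mathcal B$ of that radius contains $g$ with probability at most $e^{-c\lambda}$.

**Lemma 3.** *If $\mathcal B$ is $c$-rare and $|S|\le k$, then for large $n$,*
$$\mathbb P(\mathcal E,\ \xi_j\in\mathcal B\text{ for all }j\in S)\le2e^{-c|S|\lambda}.\tag{5}$$
*Moreover, fix $\gamma>0$ and a family of $e^{O(\lambda)}$ sets that are $c$-rare with a common radius. There is a constant $C$ such that it is likely that each set in the family contains $\xi_j$ for at most $C+2ne^{-(c-\gamma)\lambda}$ indices $j$.*

**Lemma 4.** *Fix $\delta\in(0,1)$. Call $j$ good if $\|\xi_j\|_{\max}\le\delta$ and $\|\xi_j\|\le4$, and bad otherwise. The matrices violating one of these two bounds form a $c$-rare set for some $c>0$. It is likely that*
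$$\frac1n\sum_{j\text{ bad}}(1+\|\xi_j\|)^2\le\lambda^{-5}\tag{6}$$
*and that, for every $\mathcal C\subset[n]\times[d]$, with $\nu=|\mathcal C|/n$,*
$$\Big\|\frac1n\sum_{(j,a)\in\mathcal C}\xi_{ja}\Big\|\le4\delta(\sqrt\nu+\nu).\tag{7}$$

By Lemma 1(b), good blocks satisfy
$$\|\xi_jH\|_{\max}\le2\delta,\qquad\|x_jH-\alpha^2I\|_{\max}\le3\delta.\tag{8}$$

The last lemma is deterministic. It says that the anchor error and the block error must together be large before rounding can fail.

**Lemma 5.** *Let $R\in\Pi_d\setminus\{I\}$ and $s_R=\max(1,h_R/4)$. For all $E,F\in\mathbb R^{d\times d}$,*
$$\|E\|_F^2+\|F\|_F^2+\big\langle I-R,(\alpha I+F)(\alpha I+E)^\top\big\rangle_+\ \ge\ \alpha^2s_R.$$

### 4.2 Proof of Proposition 1

The cost $\Phi_0$ may be of order $d$, whereas we need to compare costs up to $o(1)$. Define
$$\Delta(M,z)=\frac1n\sum_{j,a}\|\mu_a-m_{z(j,a)}\|^2.$$

**Lemma 6.** *For each fixed $\delta'>0$, it is likely that $|\Phi-\Phi_0-\Delta|\le\delta'\Delta+\lambda^{-2}$ for all $(M,z)$.*

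*Proof.* Work on the events of Lemmas 1 and 4, with $\delta$ to be chosen. Then $\|\mu_a\|\le1$, and $\|\mu_a-\mu_b\|\ge\alpha$ for $a\ne b$. Let $r_a=\min_b\|\mu_a-m_b\|$, so that $\sum_ar_a^2\le\Delta$.

Call $a$ *covered* if $r_a\le\alpha/4$. Distinct covered indices have distinct nearest centers. Relabel the centers so that $m_a$ is nearest to $\mu_a$ for every covered $a$, and call the remaining centers *free*. Their number $q$ equals the number of uncovered indices, so $q\le16\Delta/\alpha^2$. Put $E_b=m_b-\mu_b$.

Call the point $(j,a)$ *moved* if $a$ is uncovered or $z(j,a)\ne a$. Let $n\nu$ be the number of moved points. At most $16n\Delta/\alpha^2$ points have $\|\mu_a-m_{z(j,a)}\|>\alpha/4$. Every other moved point is assigned to a free center within $\alpha/4$ of $\mu_a$, and each free center is that close to at most one centroid. Hence $\nu\le32\Delta/\alpha^2$.

Expand the squares in $\Phi$. Since $\sum_j\xi_{ja}=0$, we may add to the second factor of the cross term any vector that depends only on $a$. Writing $b=z(j,a)$, we obtain
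$$\Phi-\Phi_0-\Delta=\frac2n\sum_{(j,a)\text{ moved}}\big\langle\xi_{ja},\ (\mu_a-\mu_b)+E_a\mathbb I\{a\text{ covered}\}-E_b\big\rangle .$$
We bound the contributions in turn, omitting the factor $2$.

By (6) and (8), the terms with $\mu_a-\mu_b$ contribute at most $4\delta\nu+2d\lambda^{-5}$ in absolute value.

Group the terms with $E_a$ by $a$, and let $n\nu_a$ be the size of each group. By (7) they contribute at most
$$4\delta\sum_{a\text{ covered}}(\sqrt{\nu_a}+\nu_a)r_a\le4\delta(\sqrt{\nu\Delta}+\nu).$$
Grouping by $b$ gives the same bound for the terms with $E_b$ and $b$ covered.

For a free center $m_b$, let $n\nu_b'$ be the number of points assigned to it. We have $\|E_b\|\le2+\|\mu_a-m_b\|$ for every $a$, so $\sum_{b\text{ free}}\nu_b'\|E_b\|^2\le8\nu+2\Delta$. By (7) and Cauchy–Schwarz, these terms contribute at most
$$4\delta(\sqrt q+\sqrt\nu)\sqrt{8\nu+2\Delta}.$$

Since $q$ and $\nu$ are $O(\Delta)$, the total is at most $C\delta\Delta+4d\lambda^{-5}$, with $C$ depending only on $\alpha$. Choose $\delta\le\delta'/C$. ∎

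**Lemma 7.** *If $p\equiv1$ or $\limsup p<1$, then w.h.p. $\Phi_0=(1+o(1))\,d(\sigma^2d+1-p)/(np)$.*

*Proof.* Let $Q=I-U^*U^{*\top}$. Then $\Phi_0=\|QU\|_F^2=d-\|H\|_F^2$. For $\theta>0$ the claim follows from Lemma 1(b).

Suppose $\theta=0$. Then $K=Y-U^*U^{*\top}=o(1)$, $\Lambda=U^\top YU=I+o(1)$ and $H=I+o(1)$. The identity $QU\Lambda-QK\,QU=QYU^*H$ gives $\|QU\|_F=(1+o(1))\|QYU^*\|_F$.

Let $k_j$ be the degrees and $N_j=\sum_lA_{jl}W_{jl}$, and let bars denote averages over $j$. Then
$$n(np)^2\|QYU^*\|_F^2=\sum_j\big\|(k_j-\bar k)I+\sigma(N_j-\bar N)\big\|_F^2=:V^2.$$
Put $T^2=\sum_j(k_j-\bar k)^2$. Given $A$ with degrees $(1+o(1))np$,
$$\mathbb E(V^2\mid A)=dT^2+(1+o(1))\sigma^2d^2n^2p .$$
Also, $V$ is $O(\sigma\sqrt{np})$-Lipschitz in $W$. By Gaussian concentration, $V^2=(1+o(1))\mathbb E(V^2\mid A)$ w.h.p.

If $p=1$, then $T=0$. Otherwise, $T$ is a convex $\sqrt{2n}$-Lipschitz function of the edge indicators, and $\mathbb ET^2=(n-1)(n-2)p(1-p)\gg n\log n$. Talagrand's inequality gives $T^2=(1+o(1))n^2p(1-p)$ w.h.p. Substituting proves the claim. ∎

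*Proof of Proposition 1.* By Lemma 7, $\epsilon\Phi_0\to\kappa$ w.h.p. This is trivial if $\epsilon\equiv0$.

(a) We may assume $\kappa+\delta<\alpha^2$. An admissible $M$ has labels $z$ with $\Phi(M,z)\le(1+\epsilon)\Phi_0$. Lemma 6 gives $(1-\delta')\Delta\le\kappa+o(1)$. For small $\delta'$ it follows that $\sum_ar_a^2\le\Delta\le\kappa+\delta$. If two centroids shared a nearest center, we would have
$$r_a^2+r_b^2\ge\tfrac12\|\mu_a-\mu_b\|^2=\alpha^2-o(1),$$
a contradiction. So the nearest centers define the required permutation.

(b) Lemmas 6 and 7 give $\min\Phi\ge\Phi_0-\lambda^{-2}$ and $\Phi_0\ge1/\lambda$. For large $n$,
$$(1+\epsilon)\min\Phi\ge\Phi_0+(1-1/\lambda)\epsilon\Phi_0-\lambda^{-2}\ge\Phi_0+\kappa'.$$
Now apply (2). ∎

### 4.3 Proofs of Theorem 1, Theorem 2 and Proposition 2

Assume $\kappa<\alpha^2$ and fix a small $\delta>0$. Say that $M$ *misses* block $j$ if $\langle I-R,x_jM^\top\rangle\le0$ for some $R\ne I$. Permuting the rows of $M$ changes the maximizers by a global permutation. By Proposition 1(a), it therefore suffices for the upper bound to consider
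$$M=H+E,\qquad E\in\mathcal K:=\{E:\|E\|_F^2\le\kappa+\delta^2\}.$$
We discretize $\mathcal K$, bound the chance of a miss for each discretized anchor, and then count misses. The last two steps prove the lower bound and the remaining statements.

**Step 1. A small net.** The ball $\mathcal K$ contains a $\delta$-net $\mathcal N$ *in operator norm* of size $e^{O(d)}$. Indeed, discarding singular values below $\delta/2$ leaves a matrix in $\mathcal K$ of rank at most $r=4/\delta^2$. Such matrices have a $\delta/2$-net of size $(C/\delta)^{O(rd)}$, obtained by discretizing their singular vectors and values. If $\kappa=0$, we take $\mathcal N=\{0\}$.

For $E_0\in\mathcal N$, let $\mathcal B(E_0)$ be the set of $F$ such that either $\|F\|>4$ or
$$\langle I-R,(\alpha I+F)(\alpha I+E_0)^\top\rangle\le12\delta h_R\quad\text{for some }R\ne I.$$
Suppose $\|E-E_0\|\le\delta$ and $\|\xi_j\|\le4$. Then $x_jM^\top$ is within $6\delta$ of $(\alpha I+\xi_j)(\alpha I+E_0)^\top$ in operator norm. By (1), every block missed by $M$ has $\xi_j\in\mathcal B(E_0)$.

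**Step 2. The Gaussian probability.** Suppose $g$ is within $\delta$ of $\mathcal B(E_0)$. Since $\|\alpha I+E_0\|\le2$, either $\|g\|\ge3$ or, for some $R\ne I$,
$$\langle I-R,(\alpha I+g)(\alpha I+E_0)^\top\rangle\le16\delta h_R\le64\delta s_R.$$
For fixed $R$, this is a linear inequality in $g$. By Lemma 5, all its solutions satisfy $\|g\|_F^2\ge\beta s_R$, where $\beta=\alpha^2-\kappa-65\delta$. It therefore has probability at most $e^{-\beta s_R\lambda/2}$.

At most $d^h$ permutations move exactly $h$ points, and $h_R\le4s_R$. Since $\log d=o(\lambda)$, the sum over $R$ is at most $d^5e^{-\beta\lambda/2}$ for large $n$. Together with (4), this shows that $\mathcal B(E_0)$ is $c$-rare, with radius $\delta$ and $c=(\alpha^2-\kappa-66\delta)/2$.

**Step 3. The upper bound.** By Lemma 3, it is likely that
$$\max_{E\in\mathcal K}\#\{j:H+E\text{ misses }j\}\le C+2ne^{-(\alpha^2-\kappa-67\delta)\lambda/2}.\tag{9}$$
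Taking expectations and adjusting $\delta$ and $D$ gives the upper bound of Theorem 2 with the term $C/n$.

If $\theta\kappa=0$, then $|\mathcal N|=e^{o(\lambda)}$. Applying (5) to single blocks gives instead
$$\mathbb E\,\ell_\epsilon\le2|\mathcal N|e^{-c\lambda}+O(e^{-\lambda}+n^{-D}),$$
which is the bound without that term.

**Step 4. The lower bound.** If $\kappa>0$, fix $\kappa'\in(0,\kappa)$ and let $M$ be the tilted anchor with $\alpha^2\sin^2\varphi=\kappa'$ and $\varphi\in(0,\pi/2)$. It is admissible on a likely event, by Proposition 1(b). If $\kappa=0$, put $\kappa'=\varphi=0$ and $v=u$, and let $M$ be any admissible anchor, with rows ordered as in Proposition 1(a).

Let $b=\alpha\cos\varphi=\sqrt{\alpha^2-\kappa'}$. In both cases it is likely that $\|M^\top u-bv\|\le b\delta/10$. Write $g_j=g_j^{\{j\}}$, and suppose that
$$\|g_j\|\le4,\qquad u^\top g_jv\le-b-\delta.\tag{10}$$
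Lemmas 1 and 2 then give $\|x_j\|\le6$ and $u^\top x_jv\le-\delta+o(1)$. Hence
$$\langle I-R_0,x_jM^\top\rangle=2u^\top x_jM^\top u<0,$$
and so $\hat Z_j(M)\ne I$.

By (9), most blocks return $I$, so the loss equals the fraction of blocks that do not. The event (10) has probability at least $e^{-(b+\delta)^2\lambda/2-o(\lambda)}-e^{-2\lambda}$. The expected loss is therefore at least
$$e^{-(b+\delta)^2\lambda/2-o(\lambda)}-O(e^{-\lambda}+n^{-D}).$$
Taking $\delta$ small and $\kappa'$ close to $\kappa$ proves Theorem 2.

**Step 5. Consequences.** If $\lambda\le2\log n$, then $1/n\le e^{-\lambda/2}$. Theorem 2 with $D=2$ then gives Theorem 1 for $\kappa<\alpha^2$. The case $\kappa\ge\alpha^2$ follows because $\ell_\epsilon$ is nondecreasing in $\epsilon$ and at most $1$.

For Proposition 2, order the rows of $M$ as in Proposition 1(a). By (6) and (9), it is likely that, uniformly over admissible $M$,
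$$\|M^+-H\|\le\frac2n\sum_{j\text{ missed}}\|x_j\|=o(1).$$
By Step 1, every block missed by $M^+$ has $\xi_j\in\mathcal B(0)$. Step 2 applies to $E_0=0$ with $\kappa$ replaced by $0$, and (5) finishes the proof. ∎

### 4.4 Proof of Theorem 3

**Part (a).** For $a\ne b$, the norm of $(e_a-e_b)^\top(\alpha I+g)$ has mean square $2\alpha^2+2d/\lambda\to2$. It is $\sqrt{2/\lambda}$-Lipschitz in the underlying standard normals. So the set of $F$ with $\|(e_a-e_b)^\top(\alpha I+F)\|^2>2+\delta$ for some $a\ne b$ is $c$-rare for some $c>0$.

Since $\lambda\gg\log n$, we may apply (5) and a union bound over $j$. With probability tending to one, every block is good and satisfies $\|(I-R)^\top x_j\|_F^2\le(2+2\delta)h_R$ for all $R$. For $\|E\|_F^2\le\kappa+\delta$, (1) and (8) then give
$$\begin{aligned}\langle I-R,x_j(H+E)^\top\rangle&=\langle I-R,x_jH\rangle+\langle(I-R)^\top x_j,E\rangle\\&\ge(\alpha^2-6\delta)h_R-\sqrt{(2+2\delta)(\kappa+\delta)h_R}.\end{aligned}$$
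This is positive for all $h_R\ge2$ if $\kappa<\alpha^4$ and $\delta$ is small. Proposition 1(a) completes the proof.

**Part (b).** Take the targeted anchor with $\alpha^4<\kappa'<\kappa$. It is admissible with probability tending to one. By Lemmas 1 and 2, $\|y\|^2\to\alpha^2+\theta=1$ and $u^\top x_1Hu\to\alpha^2$ in probability. Hence
$$u^\top x_1M^\top u=u^\top x_1Hu-\sqrt{\kappa'}\,\|y\|\to\alpha^2-\sqrt{\kappa'}<0.$$
Block $1$ does not return $I$, while most blocks do by (9). This gives $\ell_\epsilon\ge1/n$. The upper bound follows from (9).

**Part (c).** Fix $\delta=\alpha^2/100$ in Lemma 4, and take the merged anchor. Since $\|M-H\|_F\le\alpha+t+o(1)$, it is likely to be admissible for all unit vectors $v$ at once, provided $t$ is a small constant.

We first show that every good block returns $I$ or $R_0$. At $t=0$, (8) shows that $x_jM^\top$ is entrywise within $3\delta$ of $\alpha^2(I-uu^\top)$. A permutation $R\notin\{I,R_0\}$ has $s\ge1$ ones outside the support of that matrix, and $h_R\le s+2\le3s$. By (1),
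$$\langle I-R,x_jM^\top\rangle\ge(\alpha^2/2-18\delta)s\ge\alpha^2/4.$$
Taking $t>0$ changes the left side by at most $10t$. For small $t$, a good block therefore returns $I$ if $\langle y_j,v\rangle>0$ and $R_0$ if $\langle y_j,v\rangle<0$, where $y_j=x_j^\top u$.

Next we show that, almost surely on these events, the vectors $y_j$ of good blocks are nonzero and pairwise nonparallel. The upper left $2\times2$ corner of a good $x_j$ is invertible, so $y_j\ne0$ and $\operatorname{rank}U_j\ge2$.

Given $A$, the matrix $X$ has a density on the space of symmetric matrices with block pattern $A$. For $j\ne l$, let $\mathcal X$ be the subset of this space on which the $d$th and $(d+1)$st eigenvalues differ, $\operatorname{rank}U_j\ge2$, and $y_j\in\operatorname{span}(y_l)$. Conjugating the $j$th block row and column by an orthogonal matrix $O$ preserves Lebesgue measure. It replaces $y_j$ by $x_j^\top O^\top u$ and leaves $y_l$ unchanged. When $\operatorname{rank}U_j\ge2$, the set $\{w:x_j^\top w\in\operatorname{span}(y_l)\}$ is a proper subspace. So, for every $X$, the set of $O$ that carry $X$ into $\mathcal X$ is Haar-null. By Fubini's theorem, $\mathcal X$ is null.

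Finally, choose a plane on which the projections of these $y_j$ are still nonzero and pairwise nonparallel. Rotate $v$ through a half-turn in this plane. The signs of $\langle y_j,v\rangle$ change one at a time, and all are reversed at the end. If there are $N$ good blocks, some $v$ therefore gives at least $\lfloor N/2\rfloor$ blocks of each sign. Its loss is at least $\lfloor N/2\rfloor/n$, and $N=(1-o(1))n$ by (6). ∎

### 4.5 Proofs of the Helper Lemmas

We use Gaussian and Talagrand concentration, the matrix Bernstein and Hanson–Wright inequalities, and nets of the sphere in their standard forms [15]. We also use Theorem 1.1 of [16]: if $G$ is a symmetric $N\times N$ matrix with independent $\mathcal N(0,b_{ij}^2)$ entries for $i\le j$, then for $0<\gamma\le1/2$,
$$\mathbb E\|G\|\le(1+\gamma)\Big(2\max_i\Big(\sum_jb_{ij}^2\Big)^{1/2}+\frac{6\max_{i,j}|b_{ij}|\sqrt{\log N}}{\sqrt{\log(1+\gamma)}}\Big).\tag{11}$$
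Note that (A) implies $L/(np)\le1/L$ and $(d+L)/(\lambda np)\to0$.

*Proof of Lemma 1.* By the scalar and matrix Bernstein inequalities, w.h.p. all degrees are $(1+o(1))np$ and $\|A-p\mathbf 1\mathbf 1^\top\|=o(np)$. Condition on such an $A$. Then
$$Y=U^*U^{*\top}+\Xi+o(1),\qquad\Xi_{jl}=A_{jl}W_{jl}/\sqrt{\lambda np}.$$
The variances in each row of $\Xi$ sum to $\theta+o(1)$. By (11) and Gaussian concentration, $\|\Xi\|\le2\sqrt\theta+o(1)$ w.h.p.

Let $\phi$ be $f$ or $f^2$. The law of $\Xi$ is invariant under conjugation by diagonal sign matrices, so $\mathbb E\phi(\Xi)$ is diagonal. In the expansion of $\mathbb E(\Xi^{2r})_{ii}$ over closed walks, doubled trees contribute the $r$th Catalan number times $\theta^r$, up to $o(1)$. All other walks contribute $O(1/(\lambda np))$, and odd moments vanish. By the method of moments, the diagonal entries of $\mathbb E\phi(\Xi)$ converge uniformly to the integral of $\phi$ against the semicircle law of variance $\theta$.

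The Stieltjes transform $s(w)$ of that law satisfies $w=1/s+\theta s$. So the integral is $s(\zeta)=1$ for $\phi=f$, and $-s'(\zeta)=\alpha^{-2}$ for $\phi=f^2$.

The map $\Xi\mapsto\phi(\Xi)$ is Lipschitz in Frobenius norm. Its quadratic forms at unit vectors and its normalized partial traces are therefore $O((\lambda np)^{-1/2})$-Lipschitz in $W$. Gaussian concentration and a net of size $9^d$ give, w.h.p.,
$$U^{*\top}f(\Xi)U^*=I+o(1),\qquad U^{*\top}f(\Xi)^2U^*=\alpha^{-2}I+o(1).$$
They also give (c) with $\Xi$ in place of $Y$.

Put $V=f(\Xi)U^*=(\zeta-\Xi)^{-1}U^*$. Then $YV=\zeta V+o(1)$ and $V^\top V=\alpha^{-2}I+o(1)$. So $Y$ has at least $d$ eigenvalues equal to $\zeta+o(1)$. By Weyl's inequality, all but the top $d$ are at most $\|\Xi\|+o(1)$ in absolute value. This proves (a).

The spectral gap now gives $(I-UU^\top)V=o(1)$, and hence $UU^\top=\alpha^2VV^\top+o(1)$. Thus $H^2=U^{*\top}UU^\top U^*=\alpha^2I+o(1)$, which is (b).

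For (c), let $Y_0=(I-UU^\top)Y$. Then $(\zeta-Y_0)^{-1}=f(Y)+UU^\top/\zeta$. Also, $Y_0-\Xi$ is a bounded matrix of rank at most $2d$, plus $o(1)$. By the resolvent identity, $f(Y)-f(\Xi)$ is a bounded matrix of rank at most $3d$, plus $o(1)$. Its partial trace over $J$ is $O(d)+o(d|J|)=o(d|J|)$.

Deleting a fixed number of blocks changes none of these arguments. ∎

*Proof of Lemma 2.* Every estimate below holds w.h.p., and hence simultaneously for the polynomially many sets $S$.

Let $Y'$ be $Y$ with the blocks in $S$ deleted. Let $U'$ contain its top $d$ eigenvectors, rotated so that its overlap matrix $H'$ is symmetric and positive semidefinite. Put $G=f(Y')$ and $\Lambda=U^\top YU=\zeta I+o(1)$. Split $B=Y_{S,S^c}$ as $B_0+B_1$, where $B_0$ is the signal part and $B_1$ is the Gaussian part. Then $\|B\|=O(1)$, $B_0=o(1)$ and $Y_{SS}=o(1)$.

*The Schur complement.* Write $U_{S^c}=U'\Gamma+T$ with $U'^\top T=0$, so that $\|\Gamma\|\le1$. The eigenvector equations are
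$$U_S\Lambda=Y_{SS}U_S+BU_{S^c},\qquad U_{S^c}\Lambda=Y'U_{S^c}+B^\top U_S.$$
Multiplying the second by $G$ gives $T=GB^\top U_S+GT(\zeta I-\Lambda)$. Hence $\|T\|=O(\|U_S\|)$ and $T=GB^\top U_S+o(\|U_S\|)$. The first equation becomes
$$(\zeta I-BGB^\top)U_S=BU'\Gamma+o(\|U_S\|).$$

Condition on $A$ and $Y'$, and let $w=(w_j)_{j\in S}$ be a unit vector. The vector $B_1^\top w$ has independent centered Gaussian coordinates of variance at most $1/(\lambda np)$, of which $O(dnp)$ are nonzero. The neighborhoods of the vertices in $S$ are independent of $Y'$. By Lemma 1(c), the mean of $w^\top B_1GB_1^\top w$ is
$$\sum_{j\in S}\frac{\|w_j\|^2}{\lambda np}\sum_{l\notin S}A_{jl}\operatorname{tr}G_{ll}=\theta+o(1).$$
By the Hanson–Wright inequality and a net of size $9^{kd}$, the deviation from this mean is, uniformly in $w$,
$$O\bigg(\frac{\sqrt{dnp(d+L)}+d+L}{\lambda np}\bigg)=o(1).$$
So $BGB^\top=\theta I+o(1)$. Since $\zeta-\theta=1$, we obtain
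$$U_S=BU'\Gamma+o(\|U_S\|),\qquad\|U_S\|\le2\|BU'\|.\tag{12}$$

The rows of $B_1U'$ are conditionally independent Gaussian vectors with covariance at most $I/(\lambda np)$. Hence $BU'=o(1)$, and so $U_S=o(1)$ and $T=o(1)$. It follows that $H=H'\Gamma+o(1)$, and Lemma 1(b) gives $\Gamma=I+o(1)$.

Put $x_l'=\sqrt n\,U_l'$ and $\tau=\max_l\|x_l\|$. Since $U'=(U_{S^c}-T)\Gamma^{-1}$, we have $\max_l\|x_l'\|=O(\tau)$.

*The Gaussian term.* Given $A$ and $Y'$, we can write, for $j\in S$,
$$\sqrt n\,(BU')_j=\frac1{np}\sum_{l\notin S}A_{jl}x_l'+g_j^S\,\Sigma_j^{1/2},\qquad\Sigma_j=\frac1{np}\sum_{l\notin S}A_{jl}\,x_l'^\top x_l'.\tag{13}$$
Here the $g_j^S$ are independent copies of $g$. If $\Sigma_j$ is singular, we enlarge the probability space to define them.

Apply the matrix Bernstein inequality to both sums, conditionally on $Y'$. Their means are $\alpha I+o(1)$ and $I$. With $\tau'=\max_l\|x_l'\|$, both variance parameters are at most $\tau'^2/(np)$. The summands are bounded by $\tau'/(np)$ and $\tau'^2/(np)$, respectively. Putting $\rho=\tau\sqrt{L/(np)}$, we get
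$$\Big\|\frac1{np}\sum_{l\notin S}A_{jl}x_l'-\alpha I\Big\|\le o(1)+C\rho,\qquad\|\Sigma_j-I\|\le C(\rho+\rho^2).\tag{14}$$

Now use (12)–(14) for all singletons $S$, together with (4). This gives
$$\tau\le C\Big(1+\tau\sqrt{L/(np)}\Big)\Big(1+\sqrt{L/\lambda}\Big).$$
Because $np\ge L^2$,
$$\sqrt{L/(np)}\,\big(1+\sqrt{L/\lambda}\big)\le L^{-1/2}+\lambda^{-1/2}\to0.$$
Hence $\tau=O(1+\sqrt{L/\lambda})$ and $\rho=o(1)$. For general $S$, (12)–(14) now give
$$x_j=\alpha I+g_j^S+o\Big(1+\max_{i\in S}\|g_i^S\|\Big).$$
Subtracting $H=\alpha I+o(1)$ completes the proof. ∎

*Proof of Lemma 3.* By (4), $\max_{j\in S}\|g_j^S\|\le\eta_n^{-1/2}$ except with probability $o(e^{-ck\lambda})$. When this bound and $\mathcal E$ hold, $\xi_j\in\mathcal B$ forces $g_j^S$ to lie within $o(1)$ of $\mathcal B$. Independence gives (5).

For the second claim, put $t=2k+2ne^{-(c-\gamma)\lambda}$. If at least $t$ blocks lie in $\mathcal B$, then so do at least $(t/2)^k$ ordered $k$-tuples of distinct blocks. By (5) and Markov's inequality, the probability that this happens together with $\mathcal E$ is at most $2e^{-\gamma k\lambda}$. Choose the constant $k$ large, and take a union bound over the family. ∎

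*Proof of Lemma 4.* The $\delta/2$-neighborhood of the bad set contains $g$ with probability at most $2d^2e^{-\delta^2\lambda/8}+e^{-\lambda}$. For large $n$ this is at most $q^2$, where $q=e^{-\delta^2\lambda/20}$.

Let $w_j=(1+\|\xi_j\|)^2\,\mathbb I\{j\text{ bad}\}$. Consider a product of $k$ of these variables with $r$ distinct indices. By Lemma 2, (4), (5) and Cauchy–Schwarz, its expectation on $\mathcal E$ is $O(q^r)$. Therefore
$$\mathbb E\Big[\Big(\frac1n\sum_jw_j\Big)^k\mathbb I\{\mathcal E\}\Big]\le C\sum_{r=1}^kn^{r-k}q^r\le Cq\,(q+1/n)^{k-1}.$$
Since $\lambda^{5k}q\to0$, Markov's inequality with a large constant $k$ proves (6).

For (7), take a $1/2$-net of the unit sphere of $\mathbb R^d$ of size at most $5^d$. For $v$ in the net, let $\mathcal B_v$ be the set of $F$ such that $Fv$ is at Euclidean distance more than $\delta$ from the cube $[-\delta,\delta]^d$. If $g$ is within $\delta/2$ of $\mathcal B_v$, then $gv$ lies outside the cube. That has probability at most $2de^{-\delta^2\lambda/2}$. By Lemma 3, it is likely that all the sets $J_v=\{j:\xi_j\in\mathcal B_v\}$ have size $o(n)$.

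Let $\mathcal C_j=\{a:(j,a)\in\mathcal C\}$. For $j\notin J_v$,
$$\Big|\sum_{a\in\mathcal C_j}(\xi_jv)_a\Big|\le\delta|\mathcal C_j|+\delta|\mathcal C_j|^{1/2}.$$
After division by $n$, these blocks contribute at most $\delta(\nu+\sqrt\nu)$. By Cauchy–Schwarz and (6), the other blocks contribute at most
$$\frac1n\sum_{j\in J_v}\|\xi_j\|\,|\mathcal C_j|^{1/2}\le\sqrt\nu\,\big(16|J_v|/n+\lambda^{-5}\big)^{1/2}\le\delta\sqrt\nu.$$
Passing from the net to the sphere costs a factor of $2$. ∎

*Proof of Lemma 5.* By scaling, we may take $\alpha=1$. Let $w\in\mathbb C^d$ be a unit vector and let $c\in\mathbb C$ with $|c|<1$. Completing the square first in $a$ and then in $b$ gives, for all $a,b\in\mathbb C^d$,
$$\|a-w\|^2+\|b-w\|^2+2\operatorname{Re}(c\,b^*a)\ \ge\ 1-\frac{|1-c|^2}{1-|c|^2}=\frac{2(\operatorname{Re}c-|c|^2)}{1-|c|^2}.$$

Let $w_1,\dots,w_d$ be an orthonormal eigenbasis of $R$, with eigenvalues $\omega_i$. Put $\gamma_i=(1-\operatorname{Re}\omega_i)/2\in[0,1]$, so that $\sum_i\gamma_i=h_R/2$. For $t\in(0,1)$, apply the inequality with
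$$w=w_i,\qquad a=(I+E)^\top w_i,\qquad b=(I+F)^\top w_i,\qquad c=t(1-\bar\omega_i)/2.$$
Then $\operatorname{Re}c=t\gamma_i$ and $|c|^2=t^2\gamma_i$. Summing over $i$ yields
$$\|E\|_F^2+\|F\|_F^2+t\,\langle I-R,(I+F)(I+E)^\top\rangle\ \ge\ \sum_i\frac{2t(1-t)\gamma_i}{1-t^2\gamma_i}.$$
The left side is at most the left side in the lemma. It remains to choose $t$.

* If $h_R=2$, the only nonzero $\gamma_i$ equals $1$. The right side is $2t/(1+t)$, which tends to $1$ as $t\to1$.
* If $h_R=3$, the nonzero $\gamma_i$ are $3/4$ and $3/4$. The right side equals $1$ at $t=2/3$.
* If $h_R\ge4$, the right side is at least $h_R/4$ at $t=1/2$. ∎
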